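# Sub-optimality of the Bayesian lasso by a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lasso estimator is a posterior mode under a Laplace prior, but the full posterior distribution does not share its accuracy. Bhattacharya, Pati, Pillai and Dunson showed that the Bayesian lasso misses the minimax rate in the sparse normal means problem, even when its global scale is assigned a prior. Their argument rests on two-sided estimates of a high-dimensional integral over the latent scales. We prove the theorem with one affine change of variables, which increases volume without increasing the $L_1$ norm. The proof takes less than a page. It needs no condition on the prior for the global scale, covers empirical Bayes choices of that scale, and shows that the minimax rate can be missed by a power of the dimension.

## 1. Introduction

Sparse high-dimensional vectors are commonly estimated by $L_1$ penalization [9]. Since the penalty is a negative log prior density, it is tempting to quantify uncertainty with the corresponding posterior. The Bayesian lasso [8] does this, and learns the amount of shrinkage through a prior on a global scale. A basic requirement for such a procedure is that the posterior concentrate near the true vector at the minimax rate. Suitable point mass mixture priors meet this requirement [5].

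The main negative result of Bhattacharya, Pati, Pillai and Dunson [1, Theorem 3.7] is that the Bayesian lasso fails it, even with a single signal. The published version [2, Theorem 4.2] extends the conclusion to any constant multiple of the minimax radius. Both proofs bound the prior mass of a small ball from above and that of a larger ball from below. This involves a Gaussian shifted-ball inequality, a reduction of simplex integrals through an identity of [6], and estimates for the incomplete gamma and error functions. A criterion of [3, 5] then converts the ratio of prior masses into a statement about the posterior.

The problem is easier when the penalty is deterministic; see [1, Theorem 3.8] and, for a true vector equal to zero, [4, Theorem 7]. In discussing the latter result, [10, Section 2.1] point out the underlying conflict: a penalty strong enough to suppress the noise is too strong for the signals. These theorems do not cover a random global scale, which is the source of most of the work in [1, 2].

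We express this conflict through a single map that does not depend on the penalty. Applied directly to the posterior density, the map proves the theorem using only the triangle, Cauchy–Schwarz, Bernoulli and Markov inequalities. There is no need to estimate prior masses, locate the posterior of the global scale, or treat small and large penalties separately. The result is Theorem 3.3, and its entire proof is Section 4.1. For completeness, we also give short proofs of the other two posterior lower bounds in [1], for a plug-in scale and for ridge regression.

## 2. Preliminaries

For $x\in\mathbb R^n$, we write $\|x\|_1$, $\|x\|_2$ and $\|x\|_\infty$ for the usual norms, and $e_1,\dots,e_n$ for the coordinate vectors. The set of vectors with at most $q$ non-zero entries is $l_0[q;n]$. The exponential distribution with rate $\lambda$ is $\mathrm{Exp}(\lambda)$.

The data follow the normal means model
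$$
y=\theta_0+\epsilon,\qquad \epsilon\sim \mathrm N_n(0,\mathrm I_n), \tag{1}
$$
and $\mathbb E_{\theta_0}$ denotes expectation under (1). Prior and posterior probabilities are written $\mathbb P(\cdot)$ and $\mathbb P(\cdot\mid y)$. A prior density $\pi$ gives the posterior density
$$
\pi(\theta\mid y)\propto \pi(\theta)\,e^{-\|y-\theta\|_2^2/2}.
$$
When $q_n=o(n)$, the minimax squared error over $l_0[q_n;n]$ is of order $s_n^2=q_n\log(n/q_n)$ [7]. We use this only as a benchmark.

## 3. Concentration properties of the Bayesian lasso

### 3.1 Motivation

The Bayesian lasso is the global-local prior
$$
\theta_j\mid\psi,\tau\overset{\text{ind}}{\sim} \mathrm N(0,\psi_j\tau),\qquad \psi_j\overset{\text{iid}}{\sim}\mathrm{Exp}(\lambda),\qquad \tau\sim\nu, \tag{2}
$$
with $\tau$ independent of $\psi$. In [1, 2], $\nu$ has a density in the class $\mathcal F$: for some constant $M$, the density is at most $M$ on $(0,\infty)$ and exceeds $1/M$ on $(0,1)$. Here $\nu$ may be any probability distribution on $(0,\infty)$, and may change with $n$.

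Given $\tau$, each $\theta_j$ has characteristic function $\{1+\tau t^2/(2\lambda)\}^{-1}$, so it is Laplace with rate $b_\tau=\sqrt{2\lambda/\tau}$. The prior density therefore has the familiar form
$$
\pi(\theta)=\int (b_\tau/2)^n\,e^{-b_\tau\|\theta\|_1}\,\nu(d\tau). \tag{3}
$$
The main proof uses only the fact that $\pi$ is a non-increasing function of $\|\theta\|_1$.

To see why this suffices, take a Euclidean ball of radius $r$ around a vector with one large coordinate. Moving that coordinate a distance $r$ towards zero lowers the $L_1$ norm by $r$. Dilating the ball about its center by the factor $1+n^{-1/2}$ raises the $L_1$ norm by at most $r$, and multiplies the volume by about $e^{\sqrt n}$. Together the two moves produce a nearby ball of far greater volume, with no loss of prior density. The likelihood cannot make up the difference when $r^2$ is small compared with $\sqrt n$.

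### 3.2 Prior concentration for an arbitrary global scale

The first consequence concerns the prior alone.

**Theorem 3.1.** *Under the prior (2), for any $\nu$ and any $0<r\le\|\theta_0\|_\infty/2$,*
$$
\mathbb P(\|\theta-\theta_0\|_2\le r)\le 2^{-\sqrt n}.
$$

This is the order $e^{-C\sqrt n}$ of [1, Theorem 3.5], with an explicit constant. In [1] it is derived from two-sided integral bounds (Theorem 6.4 there), which we neither use nor reprove.

**Remark 3.2.** Some separation of the ball from the origin is necessary. Suppose that $\|\theta_0\|_2\le r/2$, that $\lambda r^2\le 8n$, and that $\nu$ has a density in $\mathcal F$. The conditional mean of $\|\theta\|_2^2$ given $\tau$ is $n\tau/\lambda$, so Markov's inequality gives
$$
\mathbb P(\|\theta-\theta_0\|_2<r)\ge \mathbb P(\|\theta\|_2<r/2)\ge \frac12\,\mathbb P\Big(\tau\le \frac{\lambda r^2}{8n}\Big)\ge\frac{\lambda r^2}{16Mn}.
$$
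The statement of [1, Theorem 3.5] allows $r=n^{\delta/2}$, $0<\delta<1$, together with $\|\theta_0\|_2^2=2\log n$, and so needs an additional hypothesis. The condition $r<\|\theta_0\|_2/4$ appears in [2, Theorem 3.4].

### 3.3 Lower bounds for the posterior in normal means

We now state the main result.

**Theorem 3.3.** *Let $y$ follow (1) with $\theta_0\ne0$, and let the prior be (2) with any $\nu$. Put $r_n=\min\{\|\theta_0\|_\infty/2,\ n^{1/4}/3\}$. Then, for every $n\ge1$,*
$$
\mathbb E_{\theta_0}\,\mathbb P(\|\theta-\theta_0\|_2\le r_n\mid y)\le e^{-\sqrt n/8}+6n^{-1/4}. \tag{4}
$$
*In particular, if $\theta_0\in l_0[1;n]$ and $\|\theta_0\|_2^2/\log n\to\infty$, then for every constant $A>0$,*
$$
\mathbb E_{\theta_0}\,\mathbb P\big(\|\theta-\theta_0\|_2\le \sqrt{A\log n}\mid y\big)\to0. \tag{5}
$$
*Both conclusions also hold when $\tau$ is set equal to an arbitrary estimator $\hat\tau(y)\in(0,\infty)$.*

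When $\nu$ has a density in $\mathcal F$, (5) is [2, Theorem 4.2], and the case $A=1$ is [1, Theorem 3.7]. The bound (4) also confirms the suspicion, expressed in the introduction of [2], that the loss is a power of $n$: one signal of size $n^{1/4}$ forces a squared error of order at least $\sqrt n$, against the minimax order $\log n$. The last assertion answers, for the Bayesian lasso, the question about empirical Bayes estimators of $\tau$ raised in [1, Section 3.4]. The Appendix shows that the exponent $1/4$ in $r_n$ cannot be increased.

For a deterministic scale that is not too small, a dilation alone suffices and no signal is needed.

**Theorem 3.4.** *Let $y$ follow (1), and let the prior be (2) with $\lambda$ fixed and $\tau=\tau_n$ non-random. If $t_n>0$ and $t_n^2(1+1/\tau_n)=o(n)$, then $\mathbb E_{\theta_0}\mathbb P(\|\theta-\theta_0\|_2\le t_n\mid y)\to0$, uniformly in $\theta_0$.*

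Taking $t_n=s_n$ and $\tau_n=c/\log n$, with $q_n(\log n)^2=o(n)$, gives [1, Theorem 3.8]. The remaining lower bound concerns ridge regression.

**Theorem 3.5.** *Let $y$ follow (1), and let the prior be $\theta\mid\tau\sim\mathrm N_n(0,\tau\mathrm I_n)$, where $\tau$ has a density $f\in\mathcal F$. If $0<t_n\le\|\theta_0\|_2$ and $t_n^2=o(n)$, then $\mathbb E_{\theta_0}\mathbb P(\|\theta-\theta_0\|_2\le t_n\mid y)\to0$.*

Taking $t_n=s_n$ gives [1, Theorem 3.6]. The proof is a direct Gaussian calculation, given in the Appendix.

## 4. Proofs of the results in Section 3

### 4.1 Proof of Theorem 3.3

Write $r=r_n$ and $B=\{\theta:\|\theta-\theta_0\|_2\le r\}$. Choose $k$ with $|\theta_{0k}|\ge2r$, let $v=\operatorname{sign}(\theta_{0k})\,e_k$, and define
$$
T\theta=\theta-rv+\frac{\theta-\theta_0}{\sqrt n},\qquad\quad W=|\epsilon_k|+\frac{\|\epsilon\|_2}{\sqrt n}.
$$
The affine map $T$ has Jacobian $(1+n^{-1/2})^n$, which is at least $2^{\sqrt n}$ by Bernoulli's inequality. We fix $\theta\in B$, put $u=\theta-\theta_0$, and compare the posterior density at $T\theta$ and at $\theta$.

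*The prior.* Since $v^{\mathrm T}\theta\ge r$, we have $\|\theta-rv\|_1=\|\theta\|_1-r$. By Cauchy–Schwarz, $\|u\|_1/\sqrt n\le\|u\|_2\le r$. Hence $\|T\theta\|_1\le\|\theta\|_1$, and (3) gives
$$
\pi(T\theta)\ge\pi(\theta). \tag{6}
$$

*The likelihood.* The displacement $d=T\theta-\theta=u/\sqrt n-rv$ satisfies $\|d\|_2\le2r$ and $|\epsilon^{\mathrm T}d|\le rW$. Since $y-\theta=\epsilon-u$,
$$
\tfrac12\|y-T\theta\|_2^2-\tfrac12\|y-\theta\|_2^2=u^{\mathrm T}d+\tfrac12\|d\|_2^2-\epsilon^{\mathrm T}d\le4r^2+rW. \tag{7}
$$

Changing variables and using (6) and (7), we obtain, for every $y$,
$$
1\ \ge\ \mathbb P(TB\mid y)\ \ge\ 2^{\sqrt n}\int_B\pi(T\theta\mid y)\,d\theta\ \ge\ 2^{\sqrt n}\,e^{-4r^2-rW}\,\mathbb P(B\mid y). \tag{8}
$$

If $W\le n^{1/4}/3$, then $4r^2+rW\le5\sqrt n/9$. As $\log2-5/9>1/8$, (8) then gives $\mathbb P(B\mid y)\le e^{-\sqrt n/8}$. Since $\mathbb E_{\theta_0}W\le2$, Markov's inequality bounds the probability of $W>n^{1/4}/3$ by $6n^{-1/4}$. This proves (4).

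Under the hypotheses of (5), $\|\theta_0\|_\infty=\|\theta_0\|_2$, so $r_n\ge\sqrt{A\log n}$ for large $n$, and (5) follows from (4). Finally, (8) holds for every pair $(y,\nu)$, so at each $y$ we may take $\nu$ to be the point mass at $\hat\tau(y)$. ∎

### 4.2 Proof of Theorem 3.1

Define $B$ and $T$ as above for the given $r$. The proof of (6) used only $r\le\|\theta_0\|_\infty/2$. Hence
$$
1\ge\mathbb P(TB)\ge2^{\sqrt n}\int_B\pi(T\theta)\,d\theta\ge2^{\sqrt n}\,\mathbb P(B).\qquad ∎
$$

### 4.3 Proof of Theorem 3.4

Let $B$ be the ball of radius $t=t_n$ around $\theta_0$, and let $b=\sqrt{2\lambda/\tau_n}$. Use the map $\theta\mapsto2\theta-\theta_0$, which has Jacobian $2^n$ and displacement $d=u$. On $B$, it raises the $L_1$ norm by at most $t\sqrt n$. By the identity in (7), it lowers the log-likelihood by at most $3t^2/2+t\|\epsilon\|_2$. As in (8),
$$
\mathbb P(B\mid y)\le2^{-n}\exp\big\{bt\sqrt n+3t^2/2+t\|\epsilon\|_2\big\}.
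$$
On the event $\|\epsilon\|_2\le2\sqrt n$, whose probability tends to one, the expression in braces is $o(n)$ uniformly in $\theta_0$. ∎

**Remark 4.1.** Each half of $T$ has a precedent. Comparing the volumes of concentric balls is the idea of the proof of [1, Theorem 3.8], and the same effect is behind [4, Theorem 7]. Section 4.3 applies that idea directly to the posterior. The pull of the prior on a large signal underlies the lower bound for light-tailed priors in [5, Theorem 2.8]. To our knowledge, the new step is to balance the shift against the dilation, so that (6) holds for all global scales at once.

## Appendix

Nothing below is used in the proof of Theorem 3.3.

### Proof of Theorem 3.5

Write $t=t_n$ and take $n\ge3$. Let $\Pr$ be the joint law obtained by drawing $y$ from (1) and then $(\tau,\theta)$ from the posterior. We must show that $\Pr(\|\theta-\theta_0\|_2\le t)\to0$.

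With $\kappa=\tau/(1+\tau)$, conjugacy gives $\theta=\kappa y+\sqrt\kappa\,\xi$, where $\xi\sim\mathrm N_n(0,\mathrm I_n)$ is independent of $(y,\tau)$. Put $v=\theta_0/\|\theta_0\|_2$ and $V=|v^{\mathrm T}\epsilon|+|v^{\mathrm T}\xi|$. Let $Q\sim\chi^2_{n-2}$ be the squared length of the component of $\xi$ orthogonal to both $v$ and $\epsilon$. The number $x=v^{\mathrm T}(\theta_0-\theta)$ is at least $(1-\kappa)t-\sqrt\kappa\,V$. Using $x^2\ge2tx-t^2$,
$$
\|\theta-\theta_0\|_2^2\ge\kappa Q+x^2\ge t^2+\kappa(Q-2t^2)-2t\sqrt\kappa\,V.
$$

Fix $\delta\in(0,1)$. If $\tau>\delta/n$, then $\kappa\ge\delta/(2n)$, and $\|\theta-\theta_0\|_2\le t$ forces
$$
Q\le2t^2+2tV\sqrt{2n/\delta}.
$$
This event has probability tending to zero, since $t^2=o(n)$, $V$ has mean at most 2, and $Q/n\to1$ in probability.

It remains to treat $\tau\le\delta/n$. The posterior density of $\tau$ is proportional to
$$
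f(\tau)\,(1+\tau)^{-n/2}\,e^{-\|y\|_2^2/\{2(1+\tau)\}}.
$$
The last factor increases with $\tau$. On $(0,1/n)$, the product of the first two lies between $e^{-1/2}/M$ and $M$. Comparing the intervals $(0,\delta/n]$ and $(\delta/n,1/n)$ gives
$$
\mathbb P(\tau\le\delta/n\mid y)\le \frac{M^2e^{1/2}\delta}{1-\delta}
$$
for every $y$. Let $n\to\infty$ and then $\delta\to0$. ∎

### Sharpness of the radius in Theorem 3.3

Let $\theta_0$ vanish outside coordinate $k$, and fix $\tau=2\lambda/\sqrt n$, so that the Laplace rate is $b=n^{1/4}$. The coordinates of $\theta$ are then independent under the posterior. We work on the event $\|\epsilon\|_\infty\le b/2$, which has probability at least $1-2ne^{-\sqrt n/8}$.

For $j\ne k$, the posterior density of $|\theta_j|$ at $x>0$ is proportional to $e^{-x^2/2-bx}\cosh(\epsilon_jx)$. This is $e^{-bx/2}$ times a decreasing function. Thus $|\theta_j|$ is stochastically smaller than an $\mathrm{Exp}(b/2)$ variable, and $\mathbb E(\theta_j^2\mid y)\le8/b^2$.

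For the signal, put $m=\mathbb E\{(\theta_k-y_k)^2\mid y\}$. Integration by parts gives
$$
m+b\,\mathbb E\{(\theta_k-y_k)\operatorname{sign}(\theta_k)\mid y\}=1.
$$
Hence $m\le1+b\sqrt m$, so $\sqrt m\le1+b$. Since $|y_k-\theta_{0k}|\le b/2$,
$$
\mathbb E(\|\theta-\theta_0\|_2^2\mid y)\le 8n/b^2+(1+3b/2)^2\le15\sqrt n.
$$
By Markov's inequality, the expected posterior mass of the ball of radius $K_nn^{1/4}$ around $\theta_0$ tends to one whenever $K_n\to\infty$, uniformly over $l_0[1;n]$. ∎
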